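# One Trick and No More: The Exact Power of Randomized UCB in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

RandUCB (Vaswani et al., 2020) multiplies confidence widths by random numbers. Its known guarantees for structured bandits at best match those of deterministic UCB. We determine how much this randomization can gain. For linear bandits in dimension $d$ with $K\le d$ changing arms, giving every arm its own, rarely optimistic multiplier yields regret $\widetilde O(K^{1/4}d^{3/4}\sqrt T)$. We prove a matching lower bound for every way of drawing the multipliers before the arms are seen, including correlated, negative and history-dependent ones. A multiplier shared by all arms, which is the default in RandUCB, has regret $\Omega(d\sqrt T)$ however it is chosen. For generalized linear bandits whose link has slope ratio $\kappa$, these bounds hold with $\kappa d$ in place of $d$. The general lower bound uses adaptive action sets. For the distributions of constant support size on which RandUCB is defined, oblivious action sets suffice.

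## 1 Introduction

In a *structured bandit*, a learner repeatedly chooses among arms described by $d$-dimensional feature vectors, and observes a noisy reward for the chosen arm only. In a *linear bandit*, the mean reward is an unknown linear function of the features. In a *generalized linear bandit*, this function is composed with a known link, whose largest and smallest slopes have ratio $\kappa$. In applications such as recommendation, only $K$ arms are available at a time, and their features change between rounds.

### 1.1 Classic exploration strategies

Optimistic algorithms add a multiple of a confidence width to each estimate. Their regret after $T$ rounds is $\widetilde O(d\sqrt T)$ in the linear case (Abbasi-Yadkori et al., 2011) and $\widetilde O(\kappa d\sqrt T)$ in the generalized linear case (Li et al., 2017). The linear bound is optimal for exponentially many arms (Dani et al., 2008). Smaller multipliers still give sublinear regret on curved action sets, but can fail on polytopes (Ben Yahmed et al., 2026).

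With few arms, other algorithms do better. SupLinUCB attains $\widetilde O(\sqrt{dT})$ for oblivious action sets (Chu et al., 2011). For adaptive action sets, SquareCB attains $\widetilde O(\sqrt{KdT})$ (Foster and Rakhlin, 2020), and the minimax rate for $2\le K\le d$ is $\widetilde\Theta(K^{1/4}\sqrt{dT})$ (Jin, 2026). All of these give up the plain UCB index.

### 1.2 Randomized exploration strategies

Linear Thompson sampling perturbs the parameter estimate, and its finite-arm bound is $\widetilde O(d\sqrt{T\ln K})$ (Agrawal and Goyal, 2013b). Without an inflated variance, it can be trapped by a biased estimate (Hamidi and Bayati, 2020b).

Vaswani et al. (2020) keep the UCB index and randomize its multiplier. If the multiplier is fully optimistic with probability $\varepsilon$, their bounds are $\widetilde O(d\sqrt T/\varepsilon)$ for linear bandits and $\widetilde O(\kappa^{3/2}d\sqrt T/\varepsilon)$ for generalized linear bandits. These bounds concern the *coupled* variant, in which all arms share one multiplier. The *uncoupled* variant, with independent multipliers, is analyzed there only for unstructured bandits. For such bandits, independent perturbations were also studied by Kim and Tewari (2019), and Jin et al. (2023) showed that it helps to perturb each arm only rarely.

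These works leave open whether a random multiplier can outperform the best deterministic one in a structured bandit.

## 2 Our Contribution

We show that it can, and we find the best possible gain. Define
$$k:=\min\{K,\kappa d\},\qquad \Gamma:=k^{1/4}(\kappa d)^{3/4}\sqrt T .$$

In Section 4, we prove that uncoupled RandUCB with a two-point distribution has regret $O(\Gamma\ln T)$. In Section 5.1, we prove that every rule for drawing the multipliers before seeing the arms has regret $\Omega(\Gamma)$.

In Section 5.2, we show that a shared multiplier has regret $\Omega(\kappa d\sqrt T)$, and that its exact price for rare optimism is $1/\sqrt\varepsilon$. Sections 5.3 and 5.4 treat oblivious and fixed action sets.

For linear bandits with $3\le K\le d$ adaptively chosen arms and a long horizon, the best worst-case regret is therefore as follows, up to logarithmic factors.

| Class of algorithms | Regret |
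|---|---|
| One multiplier, deterministic or random (Theorems 1 and 3) | $d\sqrt T$ |
| One random multiplier per arm (Theorems 1 and 2) | $K^{1/4}d^{3/4}\sqrt T$ |
| All algorithms (Jin, 2026) | $K^{1/4}d^{1/2}\sqrt T$ |

We know of no earlier polynomial separation between random and optimally tuned deterministic multipliers in this setting.

## 3 The RandUCB Meta-Algorithm

In round $t$, the learner sees a list of at most $K$ vectors $x_{i,t}$ in the unit ball of $\mathbb R^d$, possibly with repetitions. It pulls an arm $i_t$, with feature vector $X_t$, and receives
$$Y_t=g(\langle X_t,\theta^\star\rangle)+\eta_t,\qquad \|\theta^\star\|\le1 .$$
Given everything up to and including the pull, $\eta_t$ is centered and 1-sub-Gaussian. Mean rewards within a round differ by at most 1. The regret is
$$R(T):=\mathbf E\sum_{t=1}^T\Big[\max_i g(\langle x_{i,t},\theta^\star\rangle)-g(\langle X_t,\theta^\star\rangle)\Big].$$
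An environment is *oblivious* if its lists and noise distributions are specified in advance, and *adaptive* if the lists may depend on the past. The fixed action set of Vaswani et al. is a special case.

The link is differentiable, with $\mu\le g'\le\mathcal L$ on $\mathbb R$ and $0<\mu\le1$. We set $\kappa:=\mathcal L/\mu$. A link that satisfies these bounds only on $[-1,1]$ can be extended affinely without changing any reward. Linear bandits have $g(u)=u$ and $\kappa=1$.

For $\lambda>0$, let $M_t:=\lambda I+\sum_{s<t}X_sX_s^{\mathsf T}$, and let $\hat\theta_t$ be the root of
$$F_t(\theta):=\lambda\mu\,\theta+\sum_{s<t}\big(g(\langle X_s,\theta\rangle)-Y_s\big)X_s .$$
In the linear case, this is ridge regression. In general, regularization replaces forced initial pulls, which are unavailable when the arms change. The root exists and is unique, because $F_t$ is the gradient of a strongly convex function:
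$$\langle F_t(\theta)-F_t(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|_{M_t}^2.\tag{1}$$
Given multipliers $Z_{i,t}$, the algorithm pulls the arm with the largest index
$$\tilde f_{i,t}:=\langle x_{i,t},\hat\theta_t\rangle+Z_{i,t}\|x_{i,t}\|_{M_t^{-1}},$$
breaking ties by position in the list.

### 3.1 The multipliers

Let $Z$ be a real random variable. *Coupled* RandUCB draws one fresh copy of $Z$ in each round and uses it for all arms. *Uncoupled* RandUCB draws a fresh copy for each arm.

Both are examples of a *blind rule*. Such a rule draws $(Z_{1,t},\dots,Z_{K,t})\in\mathbb R^K$ from an arbitrary distribution, which may depend on the whole past, before the current list is revealed.

## 4 Upper Bounds

In this section $\lambda=1$, and
$$c_1:=1+\mu^{-1}\sqrt{2\ln T+d\ln(1+T/d)},\qquad c_3:=2d\ln(1+T/d).$$

### 4.1 Regret of RandUCB

**Theorem 1.** *Suppose that $Z\ge0$ and $p:=\mathbf P(Z\ge c_1)>0$. Let $Z_1,\dots,Z_K$ be independent copies of $Z$. Uncoupled RandUCB satisfies*
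$$R(T)\le\mathcal L\sqrt{c_3T\,\mathbf E\max_{i\le K}Z_i^2}+\big(1+p^{-1/2}\big)\sqrt{5\kappa c_3T}+1 .$$
*If also $Z\le U$, then coupled RandUCB satisfies*
$$R(T)\le\big(1+p^{-1/2}\big)\mathcal LU\sqrt{c_3T}+\sqrt{5\kappa c_3T}+1 .$$

In the first bound, the factor $p^{-1/2}$ does not multiply the confidence radius. Independent multipliers cause an underestimated optimal arm to be pulled itself, so its underestimation can be charged to the prediction error. Define
$$w_t:=\|X_t\|_{M_t^{-1}},\qquad e_t:=\min\big\{1,\,|g(\langle X_t,\hat\theta_t\rangle)-g(\langle X_t,\theta^\star\rangle)|\big\}.$$

**Lemma 1.** *Under any policy, $\mathbf E\sum_{t\le T}e_t^2\le5\kappa c_3$.*

Appendix A proves this by a standard online regression argument (cf. Azoury and Warmuth, 2001). Charging regret to prediction error is the idea of Abe and Long (1999) and Foster and Rakhlin (2020). Our use of independence follows Agrawal and Goyal (2013a). A square-root dependence on $p$ also arises in the framework of Hamidi and Bayati (2020a), so for the coupled bound our contribution is its tightness.

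*Proof of Theorem 1.* We use two facts from Abbasi-Yadkori et al. (2011, Theorem 1 and Lemmas 10–11). First, $\sum_tw_t^2\le c_3$ always holds. Second, with probability at least $1-1/T$, for all $t\le T$,
$$\Big\|\sum_{s<t}\eta_sX_s\Big\|^2_{M_t^{-1}}\le2\ln T+d\ln(1+T/d).$$
By (1), $\|\hat\theta_t-\theta^\star\|_{M_t}\le\mu^{-1}\|F_t(\theta^\star)\|_{M_t^{-1}}$, where $F_t(\theta^\star)=\mu\theta^\star-\sum_{s<t}\eta_sX_s$. Hence the event $E_t:=\{\|\hat\theta_t-\theta^\star\|_{M_t}\le c_1\}$ has probability at least $1-1/T$.

Fix $t$, and condition on the past and the current list. Write $u_i:=\langle x_{i,t},\theta^\star\rangle$ and $\hat u_i:=\langle x_{i,t},\hat\theta_t\rangle$, and let $*$ be an optimal arm. For a random variable $G\le\tilde f_{i_t,t}$, chosen below, put
$$D_t:=\min\{1,(g(u_*)-g(G))^+\}.$$
The gap of the pulled arm is at most 1, and is also at most
$$[g(u_*)-g(G)]+[g(\tilde f_{i_t,t})-g(\hat u_{i_t})]+[g(\hat u_{i_t})-g(u_{i_t})].$$
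It is therefore at most $D_t+\mathcal LZ_{i_t,t}w_t+e_t$. The Cauchy–Schwarz inequality and Lemma 1 give
$$R(T)\le1+\Big(T\,\mathbf E\sum_tD_t^2\mathbf 1_{E_t}\Big)^{1/2}+\mathcal L\Big(c_3\,\mathbf E\sum_tZ_{i_t,t}^2\Big)^{1/2}+\sqrt{5\kappa c_3T}.\tag{2}$$

In the uncoupled case, take $G:=\max\{\hat u_*,\max_{i\ne*}\tilde f_{i,t}\}$. Then $D_t$ is independent of $Z_{*,t}$. Suppose that $E_t$ holds, $D_t>0$ and $Z_{*,t}\ge c_1$. Then $\tilde f_{*,t}\ge u_*>G$, so arm $*$ is pulled. Since $\hat u_*\le G$, we get $e_t\ge D_t$. Thus
$$p\,\mathbf E[D_t^2\mathbf 1_{E_t}]\le\mathbf E e_t^2,$$
and the first bound follows from (2) and Lemma 1.

In the coupled case, take $G:=\max_i\hat u_i$, which does not depend on the multiplier. If $E_t$ holds and the multiplier is at least $c_1$, then $u_*\le\tilde f_{i_t,t}\le G+Uw_t$. Thus $p\,\mathbf E[D_t^2\mathbf 1_{E_t}]\le\mathcal L^2U^2\mathbf Ew_t^2$, and (2) gives the second bound. ∎

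### 4.2 Instantiating RandUCB

Let $Z=c_1$ with probability $\varepsilon$, and $Z=0$ otherwise. This is the distribution behind the adaptive $\varepsilon$-greedy strategy of Vaswani et al. We have $\mathbf E\max_iZ_i^2\le c_1^2\min\{1,K\varepsilon\}$ and $\mathcal Lc_1=O(\kappa\sqrt{d\ln T})$, so Theorem 1 gives the following.

**Corollary 1.** *For this distribution and $T\ge2$, the coupled variant has regret $O(\kappa d\sqrt{T/\varepsilon}\,\ln T)$. The uncoupled variant has regret*
$$O\Big(\Big[\kappa d\sqrt{\min\{1,K\varepsilon\}}+\sqrt{\kappa d/\varepsilon}\Big]\sqrt T\ln T\Big),$$
*which is $O(\Gamma\ln T)$ for $\varepsilon=(k\kappa d)^{-1/2}$.*

## 5 Lower Bounds

In Theorems 2–4, $c$, $C$ and $d_0$ are positive absolute constants. We assume $d\ge d_0$, allow any $\kappa\ge1$, and set $T_0:=C\lceil\lambda\rceil(\kappa d)^4$. The environments have $\mu=1$ and $\mathcal L=\kappa$, so they are linear bandits when $\kappa=1$. The proofs are in Appendix B.

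### 5.1 Arbitrary multipliers

**Theorem 2.** *For all $K\ge2$, $\lambda>0$ and $T\ge T_0$, there is one adaptive environment in which every blind rule has $R(T)\ge c\,\Gamma$.*

So no change to the shape, correlation or scheduling of the multipliers improves Corollary 1 by more than a logarithmic factor.

The exponent comes from a trade-off, which we describe informally for $\kappa=1$. Suppose that a fraction $Q$ of the rounds contain a multiplier of order $\sqrt d$. Inferior arms can absorb these rounds, at a cost of $d\sqrt{QT}$. An optimal arm that is underestimated by $\sqrt d$ widths wins in only a fraction $Q/K$ of the rounds, at a cost of $\sqrt{KdT/Q}$. The larger of the two costs is at least $K^{1/4}d^{3/4}\sqrt T$.

### 5.2 Coupled arms

**Theorem 3.** *Let $K\ge3$, $\lambda\le1$, $\varepsilon\in(0,1]$ and $\varepsilon T\ge T_0$. There is an oblivious environment in which coupled RandUCB has*
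$$R(T)\ge c\,\kappa d\sqrt{T/\varepsilon}$$
*for every distribution with $\mathbf P(Z\ge\sqrt d/1000)\le\varepsilon$. For $\varepsilon=1$, the bound holds for every rule that uses one multiplier per round, even one chosen from the past and the current list.*

This matches the coupled bound in Corollary 1. It also covers UCB with any schedule of confidence radii.

### 5.3 Uncoupled arms and oblivious action sets

**Theorem 4.** *Let $K\ge2$, $\lambda\le1$ and $T\ge T_0$. Consider uncoupled RandUCB, and put $\rho:=\mathbf P(|Z-Z'|\le1/2)$, where $Z'$ is an independent copy of $Z$.*

*(a) If $\rho^2d\ge32$, then $R(T)\ge c\rho\,\Gamma$ in some oblivious environment.*

*(b) If $\kappa=1$, then for every distribution, $R(T)\ge c\,k^{1/8}d^{5/8}\sqrt T$ in some oblivious environment.*

Vaswani et al. use distributions supported on a constant number $M$ of points, for which $\rho\ge1/M$. Hence $\Gamma$ is the optimal rate for their family even in oblivious environments. By part (b) and Theorem 3, no distribution lets either variant match SupLinUCB.

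### 5.4 Fixed action sets

The gain in $\kappa$ appears already with two fixed arms. In the following example, Corollary 1 gives regret $O(\kappa^{3/4}\sqrt T\ln T)$.

**Proposition 1.** *Let $d=\lambda=1$ and $T\ge625\kappa^2$, and let the features be $1$ and $0$ in every round. There is a link with slope ratio $\kappa$ for which every constant multiplier $\beta$ has $R(T)\ge\kappa\sqrt T/8$ in some environment.*

*Proof.* Take the link of Appendix B.1 with $r=d=1$. It satisfies $|g(u)-u|\le0.01$, and $g(u)=\kappa u$ for $|u|\le1/(200\kappa)$.

If $\beta\ge1/4$, take $\theta^\star=-1/(8\sqrt T)$ and no noise. The nonzero arm always has index at least $\theta^\star+\beta/\sqrt T>0$. It is pulled in every round, so the regret is $\kappa\sqrt T/8$.

If $\beta<1/4$, take $\theta^\star=1/4$ and noise uniform on $\{\pm1\}$. With probability $1/2$, the first reward of the nonzero arm is at most $-0.74$. After that pull, its index is at most $-0.365+1/(4\sqrt2)<0$, so it is never pulled again. Hence $R(T)\ge(T-1)/8\ge\kappa\sqrt T/8$. ∎

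## 6 Conclusion

With a bounded number of arms, randomizing the confidence multiplier lowers the exponent of $\kappa d$ from $1$ to $3/4$, and no blind rule lowers it further. The gain requires separate multipliers for the arms. This worst-case conclusion is compatible with the experiments of Vaswani et al., which favor coupling on random unstructured instances.

Two questions remain open. For diffuse distributions in oblivious linear bandits, we only locate the best exponent of $d$ between $5/8$ and $3/4$. Also, our lower bounds in $d$ use changing action sets, so they do not determine the dependence on $d$ for a small fixed set.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013a.
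- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013b (revised arXiv version, 2014).
- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- A. Ben Yahmed, M. Abeille, D. Janz and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- N. Hamidi and M. Bayati. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152, 2020a.
- N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020b.
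- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- T. Jin, X. Yang, X. Xiao and P. Xu. Thompson sampling with less exploration is fast and optimal. *ICML*, 2023.
- B. Kim and A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. *NeurIPS*, 2019.
- L. Li, Y. Lu and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.
- S. Vaswani, A. Mehrabian, A. Durand and B. Kveton. Old dog learns new tricks: Randomized UCB for bandit problems. *AISTATS*, 2020. arXiv:1910.04928.

## Appendix A: The Prediction Error

*Proof of Lemma 1.* Let $\Lambda$ be an antiderivative of $g$, and define
$$\phi_t(u):=\Lambda(u)-Y_tu,\qquad J_t(\theta):=\frac\mu2\|\theta\|^2+\sum_{s<t}\phi_s(\langle X_s,\theta\rangle).$$
Then $\nabla J_t=F_t$. The potential $\Psi_t:=J_t(\theta^\star)-J_t(\hat\theta_t)$ is nonnegative, and $\Psi_1\le\mu/2$.

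A round with $X_t=0$ has $e_t=0$ and leaves the potential unchanged. For any other round, let $u^\circ$, $\hat u$ and $u$ be the inner products of $X_t$ with $\theta^\star$, $\hat\theta_t$ and $\hat\theta_{t+1}$. Then
$$\Psi_{t+1}-\Psi_t=\phi_t(u^\circ)-\phi_t(u)-\big[J_t(\hat\theta_{t+1})-J_t(\hat\theta_t)\big].$$
By strong convexity, the bracket is at least $\mu(u-\hat u)^2/(2w_t^2)$. Since $g'\le\mathcal L$,
$$\phi_t(u^\circ)-\phi_t(u)=\eta_t(u-u^\circ)-\int_{u^\circ}^u\big(g(v)-g(u^\circ)\big)\,dv\le\eta_t(u-u^\circ)-\frac{(g(u)-g(u^\circ))^2}{2\mathcal L}.$$
We also have
$$\eta_t(u-\hat u)\le\frac{\eta_t^2w_t^2}{\mu}+\frac{\mu(u-\hat u)^2}{4w_t^2},\qquad |u-\hat u|\ge\frac{|g(u)-g(\hat u)|}{\mathcal L}.$$
Combining these inequalities gives
$$\Psi_{t+1}-\Psi_t\le\eta_t(\hat u-u^\circ)+\frac{\eta_t^2w_t^2}{\mu}-\frac1{2\mathcal L}\left[(g(u)-g(u^\circ))^2+\frac{(g(u)-g(\hat u))^2}{2\kappa w_t^2}\right].$$
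By Cauchy–Schwarz and $e_t\le1$, the last bracket is at least
$$\frac{(g(\hat u)-g(u^\circ))^2}{1+2\kappa w_t^2}\ge\frac{e_t^2}{1+2\kappa w_t^2}\ge e_t^2-2\kappa w_t^2 .$$
The noise has conditional mean zero and conditional variance at most 1. Taking expectations and summing over $t$ yields
$$\mathbf E\sum_te_t^2\le\mathcal L\mu+4\kappa c_3\le5\kappa c_3,$$
because $\mathcal L\mu\le\kappa$ and $c_3\ge1$. ∎

## Appendix B: The Lower Bounds

We write $A\gtrsim B$ when $A$ is at least a positive absolute constant times $B$.

The construction first biases the estimate, and then offers an underestimated arm. Stacking two-dimensional blocks to create the bias, and setting the biased arm against a zero arm, are ideas of Hamidi and Bayati (2020b). We add blocks whose two arms have equal widths, and decoy arms that absorb large multipliers. A good arm is also hidden at a random position in the lower bound of Jin (2026).

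### B.1 The construction

Let $r:=\lceil\lambda\rceil$ and $m:=\lfloor(d-1)/3\rfloor\in[d/4,d/3]$. Fix orthonormal vectors $v_0$ and $v_j,v'_j,y_j$ for $1\le j\le m$.

**The link.** Put $h:=1/(100\sqrt{rd})$ and $a:=h/(2\kappa)$. Let $g$ be the odd function whose derivative equals $\kappa$ on $[0,a]$, decreases linearly to 1 on $[a,2a]$, and equals 1 thereafter. Then $|g(u)-u|\le h$ for all $u$.

**The parameters.** Each proof chooses a number $\rho\in(0,1]$ with $\rho^2m\ge8$, an integer $n\ge6r\kappa^2d^2$, and a number $\delta\in(0,\omega]$, where
$$b:=\frac{\rho\sqrt m}{60},\qquad\omega:=\frac1{\sqrt{2n}},\qquad\gamma:=\frac{b\omega}2,\qquad B:=\frac1{\kappa\delta^2}.$$
Define
$$\theta^\star:=\frac{v_0}2-\gamma\sum_jy_j,\qquad\bar v:=\sqrt{\frac\lambda m}\sum_jv_j',\qquad x^\star:=\delta(\bar v+2bv_0).$$
The bound on $n$ ensures that $n\ge2\lambda$, $\|\theta^\star\|\le1$, $\|x^\star\|\le1$ and $b\omega\le a$. Thus $x^\star$ has mean $\kappa\delta b$, each *decoy* $y_j$ has mean $-\kappa\gamma$, and the zero vector has mean 0.

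**The preparation phase.** First offer only $v_0$, for $rd$ rounds and without noise. Then, for each $j$, perform two steps.

1. Offer only $\sqrt{\lambda/r}\,v_j$ for $r$ rounds, with independent noise uniform on $\{\pm1\}$. Let $\xi_j$ be the sum of these rewards divided by $\sqrt r$.
2. Put $x_j^{\pm}:=\sqrt{\lambda/(2r)}\,(\pm v_j+v_j')$. In the *adaptive version*, offer only $x_j^{s_j}$ for $r$ rounds, where $s_j$ is the sign of $\xi_j$, with $s_j=1$ if $\xi_j=0$. In the *oblivious version*, used when $r=1$, offer $(x_j^+,x_j^-)$ once, and let $s_j$ be the sign that the learner chooses. This step has no noise.

The phase takes at most $2rd\le T/2$ rounds. Let $\tau$ be the next round. The preparation *succeeds* if
$$\langle x^\star,\hat\theta_\tau\rangle\le-3\delta b\quad\text{and}\quad\|x^\star\|_{M_\tau^{-1}}\le\delta .$$
From round $\tau$ on, there is no noise, and only $x^\star$, decoys and $0$ are offered. Rounds left unspecified offer only $0$.

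**Lemma 2.** *The preparation succeeds:*

*(i) with probability at least $1/2$ in the adaptive version, for $\rho=1/2$;*

*(ii) surely in the oblivious version with a shared multiplier, for $\rho=1$;*

*(iii) with probability at least $1/2$ in the oblivious version with uncoupled RandUCB, for $\rho=\mathbf P(|Z-Z'|\le1/2)$.*

**Lemma 3.** *Consider a round $t\ge\tau$, and an arm with multiplier $z$.*

*(a) If the preparation succeeded and $x^\star$ has been pulled at most $B$ times, its index is at most $\delta(z^+-b)$.*

*(b) If $y_j$ has been pulled at most $n$ times and $z\ge0$, its index is at least $\omega(z-b/2)$.*

*(c) If $y_j$ has been pulled at least $n/2$ times and $z<b/8$, its index is negative.*

We first derive the theorems, and then prove the two lemmas in Section B.5.

### B.2 Proof of Theorem 2

Use the adaptive preparation with $\rho=1/2$, and set
$$Q:=\sqrt{\frac k{\kappa d}},\qquad n:=\Big\lfloor\frac{QT}{64d}\Big\rfloor,\qquad\delta:=\frac{Q\omega}2.\tag{3}$$
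The condition on $n$ follows from $T\ge T_0$. We have $B=8nd/k$ and $\Gamma=\kappa d\sqrt{QT}$. Substitution gives, for any admissible $\rho$,
$$\frac{QT}{16k}\le B\le\frac T{16},\qquad\kappa\gamma mn\gtrsim\rho\,\Gamma,\qquad\kappa\delta bT\gtrsim\rho\,\Gamma.\tag{4}$$

Call a round $t\ge\tau$ *live* if $x^\star$ has been pulled at most $B$ times and some decoy has been pulled fewer than $n$ times. Toss a fresh fair coin in every round $t\ge\tau$. In a live round, put the first such decoy in positions $1,\dots,K-1$, and put $0$ in position $K$. If the coin shows heads, overwrite a uniformly random one of the first $K-1$ positions with $x^\star$.

Condition on a successful preparation for the rest of the proof. In a live round, condition also on the past and on the multipliers $z_1,\dots,z_K$. The rule is blind, so the coin and the random position keep their distributions. Let $i$ maximize $z_i$ over $i<K$.

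If $z_i<b$, then by Lemma 3(a), $x^\star$ has a negative index in any of these positions. It is therefore not pulled.

If $z_i\ge b$, then by Lemma 3(b), a decoy in position $i$ has index at least
$$\omega(z_i-b/2)>\delta(z_i-b)\ge0.$$
It beats both $0$ and any placement of $x^\star$ elsewhere. So a decoy is pulled unless position $i$ is overwritten, which has probability $1/(2(K-1))\le1/2$.

In both cases, the conditional probabilities satisfy
$$\mathbf P(x^\star\text{ is pulled})\le\frac{\mathbf P(\text{a decoy is pulled})}{K-1}.$$
There are at most $mn$ decoy pulls in total. Hence the number $N$ of pulls of $x^\star$ satisfies
$$\mathbf EN\le\frac{mn}{K-1}\le\frac B{12}.$$

By Markov's inequality, $N\le B$ with probability at least $11/12$. There are at least $T/2$ coins, so by Chebyshev's inequality at least $T/8$ show heads with probability at least $3/4$.

Suppose both events occur. If the decoys are pulled $mn$ times, the regret is at least $\kappa\gamma mn$. Otherwise every round from $\tau$ on is live. Then $x^\star$ is offered and declined at least $T/8-B\ge T/16$ times, and the regret is at least $\kappa\delta bT/16$. The theorem follows from (4). ∎

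### B.3 Proof of Theorem 3

Use the oblivious preparation with $\rho=1$, which succeeds surely. Set
$$\ell:=\lfloor T/(2m)\rfloor,\qquad n:=2\lceil2\varepsilon\ell\rceil,\qquad\delta:=\omega .$$
The condition on $n$ follows from $\varepsilon T\ge T_0$. After the preparation, run $m$ blocks of $\ell$ rounds each, and offer $(x^\star,y_j,0)$ throughout block $j$.

Let $E$ be the event that each block has fewer than $n/2$ rounds with multiplier at least $b/8$. Since $b/8\ge\sqrt d/1000$, Chebyshev's inequality and a union bound give
$$\mathbf P(E)\ge1-\frac m{\varepsilon\ell}\ge\frac12.$$
If $\varepsilon=1$, then $n/2>\ell$, so $E$ holds for every sequence of multipliers.

On $E$, Lemma 3(c) shows that no decoy is pulled more than $n$ times. By induction over the rounds, $x^\star$ is then never pulled. Indeed, it loses to $0$ when the shared multiplier is below $b$, and it loses to the decoy otherwise, by Lemma 3(a) and (b). The regret on $E$ is therefore at least
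$$m\ell\,\kappa\omega b\gtrsim\kappa d\sqrt{T/\varepsilon}.\qquad∎$$

### B.4 Proof of Theorem 4

Let $\ell:=\lfloor T/(2m)\rfloor\ge T/d$.

**Part (a).** Use the oblivious preparation, with the given $\rho$ and the parameters (3). Put $q:=\mathbf P(Z\ge b)$.

If $q\le Q/(64k)$, offer $(x^\star,0)$ in every round $t\ge\tau$. By (4), the number of these rounds in which $x^\star$ has multiplier at least $b$ has mean at most $B/4$. It is thus at most $B$ with probability at least $3/4$, independently of the preparation. If the preparation also succeeds, Lemma 3(a) shows inductively that $x^\star$ is pulled only in such rounds. The regret is then at least $(T/2-B)\kappa\delta b\gtrsim\rho\,\Gamma$.

If $q>Q/(64k)$, run $m$ blocks of length $\ell$. In block $j$, offer $K-1$ copies of $y_j$ together with $0$. In each round, some copy has multiplier at least $b$ with probability at least
$$1-e^{-(K-1)q}\ge1-e^{-Q/128}\ge Q/256.$$
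The number of such rounds in a block is binomial with mean at least $n/4$. By Chebyshev's inequality, it is at least $n/8$ with probability at least $1/2$. By Lemma 3(b), each such round pulls $y_j$ unless it has already been pulled more than $n$ times. Hence $R(T)\ge\kappa\gamma mn/16\gtrsim\rho\,\Gamma$.

**Part (b).** Put $z:=(kd)^{1/8}\in[1,d^{1/4}]$.

Suppose that $\mathbf P(|Z|\le z)\ge1/2$. Partition $[-z,z]$ into at most $5z$ intervals of length at most $1/2$. Cauchy–Schwarz gives $\rho\ge1/(20z)$, so $\rho^2d\ge32$ for $d\ge d_0$. Part (a) yields $R(T)\gtrsim\Gamma/z=k^{1/8}d^{5/8}\sqrt T$.

Otherwise, $\mathbf P(sZ>z)\ge1/4$ for some sign $s$. Omit the preparation, and take
$$\theta^\star=-s\gamma'\sum_jy_j,\qquad\gamma':=z/\sqrt{\ell+1}.$$
This vector has norm at most 1, since $T\ge T_0$. Offer $(y_j,0)$ without noise throughout block $j$. The estimate of $y_j$ stays in $[-\gamma',\gamma']$, and its width is at least $(\ell+1)^{-1/2}$. Whenever its multiplier satisfies $sZ>z$, its index has sign $s$, and the wrong arm is pulled. Thus
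$$R(T)\ge m\ell\gamma'/4\gtrsim z\sqrt{dT}=k^{1/8}d^{5/8}\sqrt T.\qquad∎$$

### B.5 Proofs of the lemmas

*Proof of Lemma 2.* During the preparation, the estimating equation separates over the line spanned by $v_0$ and the planes spanned by $(v_j,v_j')$.

We first show that $\sum_js_j\xi_j\ge\rho m/2$ implies success. On the $j$th plane,
$$M_\tau=\frac\lambda2\begin{pmatrix}5&s_j\\s_j&3\end{pmatrix},\qquad M_\tau^{-1}=\frac1{7\lambda}\begin{pmatrix}3&-s_j\\-s_j&5\end{pmatrix},\qquad\sum_{t<\tau}Y_tX_t=\begin{pmatrix}\sqrt\lambda\,\xi_j\\0\end{pmatrix}.$$
So $\|\bar v\|^2_{M_\tau^{-1}}=5/7$, and the ridge estimate $\theta^{\rm r}:=M_\tau^{-1}\sum_{t<\tau}Y_tX_t$ satisfies
$$\langle\bar v,\theta^{\rm r}\rangle=-\frac1{7\sqrt m}\sum_js_j\xi_j\le-\frac{\rho\sqrt m}{14}.$$

On the span of these planes, the estimating equation reads $M_\tau(\hat\theta_\tau-\theta^{\rm r})=\sum_t\zeta_tX_t$. The sum has $2rm$ terms, and $|\zeta_t|\le h$ because $|g(u)-u|\le h$. Cauchy–Schwarz gives
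$$|\langle\bar v,\hat\theta_\tau-\theta^{\rm r}\rangle|\le h\sqrt{2rm}\,\|\bar v\|_{M_\tau^{-1}}\le1/100.$$
As $\rho\sqrt m\ge\sqrt8$, we obtain $\langle\bar v,\hat\theta_\tau\rangle\le-\rho\sqrt m/15=-4b$.

The noiseless pulls of $v_0$ give $\langle v_0,\hat\theta_\tau\rangle\in[0,1/2]$ and $\|v_0\|^2_{M_\tau^{-1}}\le1/d$. Therefore
$$\langle x^\star,\hat\theta_\tau\rangle\le-3\delta b,\qquad\|x^\star\|_{M_\tau^{-1}}^2\le\delta^2\Big(\frac57+\frac{4b^2}d\Big)\le\delta^2,$$
and the preparation succeeds.

It remains to bound $\sum_js_j\xi_j$. In the adaptive version, $s_j\xi_j=|\xi_j|$. Since $\mathbf E\xi_j^2=1$ and $\mathbf E\xi_j^4\le3$, Hölder's inequality gives $\mathbf E|\xi_j|\ge1/\sqrt3>1/2$.

In the oblivious version, consider the round in which $(x_j^+,x_j^-)$ is offered. Both arms have width $\sqrt3/2$. The estimate has coordinate $0$ along $v_j'$ and coordinate $\xi_j\alpha/\sqrt\lambda$ along $v_j$, where $\alpha+g(\alpha)=1$. In particular, $\alpha\ge0.49$. With multipliers $z_1$ and $z_2$, the difference of the two indices is
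$$\sqrt2\,\alpha\,\xi_j+\frac{\sqrt3}2(z_1-z_2).$$
If $|z_1-z_2|\le1/2$, this has the sign of $\xi_j$, so $s_j\xi_j=1$. This proves (ii). For any fixed $z_1$ and $z_2$, the sign $s_j$ is nondecreasing in $\xi_j$, so $s_j\xi_j$ has nonnegative conditional mean. Hence $\mathbf E s_j\xi_j\ge\rho$ in case (iii).

In cases (i) and (iii), the variables $s_j\xi_j$ are thus independent, with mean at least $\rho$ and variance at most 1. Chebyshev's inequality gives
$$\mathbf P\Big(\sum_js_j\xi_j<\frac{\rho m}2\Big)\le\frac4{\rho^2m}\le\frac12.\qquad∎$$

*Proof of Lemma 3.* The estimating equation separates over the decoy directions and their orthogonal complement.

For (a), work in the complement. Let $\theta'$ be the estimate after $s\le B$ pulls of $x^\star$. Put $u:=\langle x^\star,\hat\theta_\tau\rangle\le-3\delta b$ and $u':=\langle x^\star,\theta'\rangle$. We have $F_\tau(\hat\theta_\tau)=0$ and $F_\tau(\theta')=s\big(g(\delta b)-g(u')\big)x^\star$. By (1),
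$$\frac{(u'-u)^2}{\delta^2}\le\|\theta'-\hat\theta_\tau\|_{M_\tau}^2\le s\big(g(\delta b)-g(u')\big)(u'-u).$$
If $u'>u$, this forces $u'<\delta b$ and
$$u'-u\le s\kappa\delta^2(\delta b-u')\le\delta b-u'.$$
Hence $u'\le(u+\delta b)/2\le-\delta b$. The same bound is immediate if $u'\le u$. The width of $x^\star$ never increases, so it stays at most $\delta$. This proves (a).

After $s$ pulls of $y_j$, its width is $(\lambda+s)^{-1/2}$. Its estimate is $-\gamma s\kappa/(\lambda+s\kappa)$, because $g$ is linear on $[-\gamma,0]$.

If $s\le n$, the width is at least $\omega$ and the estimate is at least $-b\omega/2$, which proves (b). If $s\ge n/2\ge\lambda$, the width is at most $2\omega$ and the estimate is at most $-b\omega/4$, which proves (c). ∎
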